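# On estimation of an analytic density function in $L_p$ when the dimension grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on the $d$-dimensional torus is to be estimated in $L_p$, $1\le p<\infty$, from $n$ independent observations. It belongs to the periodic $d$-variate version of the analytic class of Stepanova (2011), with fixed and known parameters, and $d=o(\log n)$. We find the exact asymptotics of the minimax risk in this whole range when $p>1$, and for $d=o(\log n/\log\log n)$ when $p=1$. The constant has the form conjectured in one dimension by Guerre and Tsybakov (1998), and a nonlinear estimator attains it. For every $p\ne2$ we show that the best linear estimator loses a factor whose logarithm is of order $d^2/\log n$, up to a vanishing term. Thus, for these $p$, kernel estimators can be asymptotically efficient if and only if $d=o(\sqrt{\log n})$.

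## 1 Introduction

We observe independent random vectors $X_1,\dots,X_n$ with a common density $f$ of $d$ variables. The density is known to be analytic, and errors are measured in $L_p$, $1\le p<\infty$. An estimator is *asymptotically efficient* over a class if the ratio of its maximal risk to the minimax risk tends to one.

In Gaussian white noise, efficient estimators of analytic functions in $L_p$ were found by Guerre and Tsybakov (1998) and, for several variables, by Levit and Stepanova (2004). For a density on the line that extends to a strip of half-width $\gamma$, and for $p\ge2$, Guerre and Tsybakov conjectured that the optimal error is
$$M_p\|f\|_{p/2}^{1/2}\Big(\frac{\log n}{2\pi\gamma n}\Big)^{1/2},\qquad M_p=\big(\mathbf E|\mathcal N(0,1)|^p\big)^{1/p}.\tag{1}$$
The case $p=2$ is due to Schipper (1996). Mason (2009) showed that the sinc estimator has error (1) at each fixed density. Stepanova (2011) obtained (1) as a locally uniform upper bound for all $p\ge1$.

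Stepanova's method rests on a *multiplier*: a kernel that reproduces low frequencies, has almost the least possible $L_2$-norm, and has a moderate $L_1$-norm. The first norm controls the variance and the second controls the bias. This suggests two questions. When can the two requirements be reconciled? And does the constant in (1) survive when they cannot?

We answer both questions for periodic densities of $d=o(\log n)$ variables. Let $m_n$ be the number of essential frequencies, defined in (5) below.

1. The minimax error is equivalent to $M_p\sup_f\|f\|_{p/2}^{1/2}(m_n/n)^{1/2}$. For $p=1$ we need the slightly stronger condition $d\log\log n=o(\log n)$. For $p>1$ our estimator is also locally efficient at every density of the class.
2. For $p\neq2$, the best linear estimator loses a factor between $(1+o(1))\exp(cd^2/\log n)$ and $(1+o(1))\exp(Cd^2/\log n)$. For $p=2$ it loses nothing.

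So, for $p\ne2$, the constant remains exact far beyond the dimension $\sqrt{\log n}$, although there no kernel attains even the optimal rate. The reason is that the class is exponentially elongated along every high-frequency product of cosines. A linear estimator must allow for all these directions at once, while a nonlinear one can detect which of them are present.

Linear estimators are known to be suboptimal for classes of finite smoothness when the loss is stronger than the norm that measures smoothness (Nemirovski (1985), Donoho et al. (1996)). Here the two norms coincide, and linear estimators are efficient in each fixed dimension. In growing dimension, Ingster and Stepanova (2011) studied $L_2$-risk over Sobolev classes in white noise. McDonald (2017) obtained minimax rates for densities of finite smoothness, attained by kernel estimators. Biroli and Mézard (2024) described the fluctuations of kernel estimators when $d$ is proportional to $\log n$. We work on the torus to separate the effect of dimension from that of the tails, and make no claim about the real line.

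Section 2 describes the class and Section 3 the estimators. The theorems are stated in Section 4 and deduced from four lemmas in Section 5. The last two sections contain the remaining proofs.

## 2 An analytic functional class

### 2.1 Preliminaries

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Densities, norms, convolutions and Fourier coefficients $\hat h(k)$ refer to the uniform probability measure on $\mathbb T^d$. The exponent conjugate to $p$ is $p'$.

The numbers $\gamma>0$, $M>1$ and $1\le p<\infty$ are fixed, and $c,C$ denote positive constants depending only on them. Except in Corollary 1(b) and Remark 2, all limits are taken as
$$n\to\infty,\qquad 1\le d=d_n=o(\log n).$$
Remainder terms are uniform in the density, but may depend on auxiliary parameters that are held fixed.

Define $G$ by
$$\hat G(k)=e^{-\lambda(k)},\qquad \lambda(k)=\sum_{j=1}^d\log\cosh(\gamma k_j),\qquad k\in\mathbb Z^d .$$
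It is a product of periodized hyperbolic secant kernels, hence an even probability density. Put
$$\mathcal F=\{G*u:\ u\text{ real},\ \|u\|_p\le M\},\qquad \mathbb F=\{f\in\mathcal F:\ f\text{ is a density}\}.$$
A function $f=G*u$ is analytic in $\{\max_j|{\rm Im}\,z_j|<\gamma\}$, and $u=u_f$ is the mean of its $2^d$ boundary values $f(x_1\pm i\gamma,\dots,x_d\pm i\gamma)$. For $f\in\mathbb F$,
$$\|f\|_p\le M,\qquad \|f\|_\infty\le C^d=n^{o(1)}.\tag{2}$$
When $p>1$, Hölder's inequality also gives $c\le\|f\|_{p/2}\le M$.

Write $|k|=\sum_j|k_j|$ and $\gamma'=\log\cosh\gamma$. Raising one $|k_j|$ by one increases $\lambda(k)$ by an amount in $[\gamma',\gamma]$, and
$$\max(\gamma'|k|,\ \gamma|k|-d)\le\lambda(k)\le\gamma|k|.\tag{3}$$

### 2.2 The number of essential frequencies

For $\Lambda\ge0$ let
$$E_\Lambda=\{k:\lambda(k)\le\Lambda\},\quad m(\Lambda)=|E_\Lambda|,\quad D_\Lambda(x)=\sum_{k\in E_\Lambda}e^{ik\cdot x},\quad \kappa_\Lambda=\frac{D_\Lambda^2}{m(\Lambda)}.$$
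Note that $\kappa_\Lambda$ is a probability density. A polynomial $h$ with spectrum in $E_\Lambda$ satisfies
$$\|h\|_r\le m(\Lambda)^{(1/2-1/r)_+}\|h\|_2,\qquad 1\le r\le\infty.\tag{4}$$

**Proposition 1.** *For all $d\ge1$, $\Lambda>0$ and $t\ge0$:*

(a) $m(\Lambda+t)\le m(\Lambda)\exp\{C(t+1)d/\Lambda\}$;

(b) $m(\Lambda+\gamma)\ge m(\Lambda)\{1+\gamma d/(\Lambda+\gamma+d)\}$.

*If moreover $\Lambda\ge d$, then:*

(c) $(\Lambda/(\gamma d))^d\le m(\Lambda)\le(C\Lambda/d)^d$;

(d) *for $J\ge1$, at most a fraction $CJd/\Lambda$ of the points of $E_\Lambda$ have $|k_1|\le J$.*

Define
$$N=\min\{\Lambda\ge0:e^{2\Lambda}m(\Lambda)\ge n\},\qquad m_n=m(N),\qquad\varepsilon_n=(m_n/n)^{1/2},\tag{5}$$
and put $q=d/N$, $t_n=\log(1/q)$. By (c), $m(\log n)=n^{o(1)}$. Hence $N\sim\frac12\log n$, $q\to0$, $t_n\to\infty$ and $m_n\to\infty$. By (a),
$$e^{-N}\le\varepsilon_n\sim e^{-N},\qquad m(N\pm t_n)\sim m_n.\tag{6}$$

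**Proposition 2.** *Let $p>1$ and $\Lambda\sim N$. Uniformly in $f\in\mathbb F$,*
$$\|\kappa_\Lambda*f\|_{p/2}=\|f\|_{p/2}+o(1).$$
*For fixed $\eta>0$ and $T\ge1$, uniformly in $f\in\mathbb F$ with $f\ge\eta$,*
$$\int\big(T^{-2}+\kappa_\Lambda*(1/f)\big)^{-p/2}\ge(1-s_T-o(1))\int f^{p/2},\tag{7}$$
*where $s_T\to0$ as $T\to\infty$. Inequality (7) also holds for $p=1$, $f\equiv1$.*

### 2.3 Multipliers

For $k\in\mathbb Z$ let $y(k)=e^{-q\gamma(|k|+1)}$, and for $k\in\mathbb Z^d$ let
$$\tilde\lambda(k)=\sum_{j=1}^d\big\{\gamma|k_j|+2\log(1-y(k_j))\big\}.$$
Let $U$ be a sum of $2d+2$ independent uniform variables on $[0,1]$. Define the trigonometric polynomial $g_n$ by
$$\hat g_n(k)=\mathbf P\{\tilde\lambda(k)+U\le N+C_0d+t_n\}.$$
The logarithmic term enlarges the spectrum near the coordinate hyperplanes, where $|k|$ is not smooth. As a result, the bias costs only a bounded factor per coordinate.

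**Proposition 3.** *If the constant $C_0$ is large enough, then $\|G-g_n*G\|_1=o(\varepsilon_n)$, and $g_n$ has at most $(1+o(1))m_n\exp(Cd^2/N)$ nonzero Fourier coefficients.*

## 3 The estimators

Let $\mu_n$ be the empirical measure and $\nu=\mu_n-f\,dx$. We write $\nu(\phi)=\int\phi\,d\nu$.

### 3.1 Kernel-type estimators

An estimator is *linear* if it has the form
$$\tilde f(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad K\in L_1(\mathbb T^d\times\mathbb T^d).$$
The real kernel $K$ is nonrandom. It may depend on $n,d,\gamma,p,M$, take either sign, and vary with the location. The estimator $g_n*\mu_n$ is an example.

### 3.2 A nonlinear estimator for $p>1$

Let $\Lambda=N+t_n$ and $D^{(j)}=D_{\Lambda+j+1}-D_{\Lambda+j}$ for $j\ge0$. Let $f_n^{(j)}$ be the point of the compact convex set $D^{(j)}*\mathcal F$ nearest to $D^{(j)}*\mu_n$. The distance is that of $L_2$ if $p\le2$, and that of $L_{2p}$ if $p>2$. Set
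$$f_n=D_\Lambda*\mu_n+\sum_{j\ge0}f_n^{(j)}.$$
For large $n$ the series converges uniformly, since $\|f_n^{(j)}\|_\infty\le Me^{-\Lambda-j}m(\Lambda+j+1)$.

### 3.3 A nonlinear estimator for $p=1$

Now the class contains densities that are almost singular with respect to the uniform law, so we use weights. Let $\Lambda=N+2\log\log n$. Let $\mu'$ be the empirical measure of the first $\lfloor n/\log n\rfloor$ observations, and $\mu''$ that of the others. Put
$$w=\max(D_\Lambda*\mu',0)+1/\log n .$$
Let $V$ be the space of real polynomials with spectrum in $E_\Lambda$. Let $\overline{\mathcal F}$ consist of the convolutions of $G$ with signed measures of total variation at most $M$; this set is compact in the uniform norm. Take the unique minimizer of
$$Q(h)=\int h^2/w-2\int (h/w)\,d\mu'',\qquad h\in V+\overline{\mathcal F}.$$
Define $f_n$ to be this minimizer if its $L_1$-norm is at most 2, and zero otherwise. The last step never increases the error, and it bounds the error by 3.

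## 4 Main results

Define the rate functions
$$\psi_n(f)=M_p\|f\|_{p/2}^{1/2}\varepsilon_n,\qquad\psi_n=\sup_{f\in\mathbb F}\psi_n(f).$$
For $p\le2$ we have $\psi_n=M_p\varepsilon_n$. As in Stepanova (2011), $\mathcal L$ is the class of nondecreasing loss functions $l$ on $[0,\infty)$ that vanish at 0, are continuous at 1, and grow at most exponentially. Infima over $\tilde f$ extend over all estimators.

**Theorem 1.** *Let $p>1$ and $d=o(\log n)$, or let $p=1$ and $d\log\log n=o(\log n)$. Then for every $l\in\mathcal L$,*
$$\lim_{n\to\infty}\inf_{\tilde f}\sup_{f\in\mathbb F}\mathbf E_f\,l\Big(\frac{\|\tilde f-f\|_p}{\psi_n}\Big)=\lim_{n\to\infty}\ \sup_{f\in\mathbb F}\mathbf E_f\,l\Big(\frac{\|f_n-f\|_p}{\psi_n}\Big)=l(1).$$

For $f_0\in\mathbb F$ consider the vicinity $\mathcal V_\delta(f_0)=\{f\in\mathbb F:\|u_f-u_{f_0}\|_p\le\delta\}$.

**Theorem 2.** *Let $p>1$ and $d=o(\log n)$. For every $l\in\mathcal L$, every $\delta>0$ and every sequence $f_0=f_{0,n}\in\mathbb F$,*
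$$\lim_{n\to\infty}\inf_{\tilde f}\sup_{f\in\mathcal V_\delta(f_0)}\mathbf E_f\,l\Big(\frac{\|\tilde f-f\|_p}{\psi_n(f)}\Big)=\lim_{n\to\infty}\ \sup_{f\in\mathbb F}\mathbf E_f\,l\Big(\frac{\|f_n-f\|_p}{\psi_n(f)}\Big)=l(1).$$

Let $\mathcal R_n=\inf_{\tilde f}\sup_{f\in\mathbb F}(\mathbf E_f\|\tilde f-f\|_p^p)^{1/p}$, and let $\mathcal R_n^{\rm lin}$ be the same infimum over linear estimators. Put
$$A_p=2\|\cos\|_p\|\cos\|_{p'} .$$
By the strict form of Hölder's inequality, $A_p>1$ unless $p=2$. For instance, $A_1=4/\pi$.

**Theorem 3.** *Let $d=o(\log n)$. If $p=2$, then $\mathcal R_n^{\rm lin}\sim\mathcal R_n$. If $1\le p<\infty$ and $p\ne2$, then*
$$(\log A_p-o(1))\frac{d^2}{\log n}-o(1)\ \le\ \log\frac{\mathcal R_n^{\rm lin}}{\mathcal R_n}\ \le\ C\frac{d^2}{\log n}+o(1).$$
*The kernel estimator $g_n*\mu_n$ satisfies the upper bound.*

**Corollary 1.** *Let $p\ne2$.*

(a) *In the range $d=o(\log n)$, an asymptotically efficient linear estimator exists if and only if $d=o(\sqrt{\log n})$. A rate optimal one exists if and only if $d=O(\sqrt{\log n})$.*

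(b) *If $d=\lfloor\alpha\log n\rfloor$ with $\alpha>0$ small enough, then $\mathcal R_n^{\rm lin}\ge n^{c\alpha^2}\mathcal R_n$ for all large $n$.*

**Remark 1.** For fixed $d$ one has $m_n\sim(\gamma^{-1}\log n)^d/d!$. For $d=1$, after passing to Lebesgue measure, $\psi_n(f)$ is equivalent to (1).

**Remark 2.** In Theorem 2, $o(\log n)$ cannot in general be replaced by $O(\log n)$. Let $p=2$ and $d\asymp\log n$, so that $N\to\infty$ and $N=O(d)$. For fixed $t>0$, the squared risk of $D_{N-t}*\mu_n$ on $\mathcal V_\delta(1)$ is at most
$$\varepsilon_n^2\{m(N-t)/m_n+\delta^2e^{2t}\}.$$
By Proposition 1(b), the braces are small if $t$ is large and then $\delta$ is small.

**Remark 3.** Theorem 3 gives the order of the logarithm of the loss. We do not determine its exact coefficient.

## 5 Proofs of Theorems 1–3

The proofs rest on four lemmas, in all of which $d=o(\log n)$.

**Lemma 1.** *Let $p>1$ and $s>0$. Uniformly in $f\in\mathbb F$,*
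$$\mathbf P_f\{\|f_n-f\|_p>\psi_n(f)+s\varepsilon_n\}\to0,\qquad\mathbf E_f\exp(s\|f_n-f\|_p/\varepsilon_n)=O(1).$$

**Lemma 2.** *Let $p=1$, $s>0$ and $\bar\varepsilon_n^2=m(N+2\log\log n)/n$. Uniformly in $f\in\mathbb F$,*
$$\mathbf P_f\{\|f_n-f\|_1>(M_1+s)\bar\varepsilon_n\}\to0,\qquad\mathbf E_f\exp(s\|f_n-f\|_1/\bar\varepsilon_n)=O(1).$$

The lower bounds are proved near a density of the form
$$f_1=(1-\eta)f_0+\eta,\qquad f_0\in\mathbb F,\tag{8}$$
where $\eta\in(0,1/2)$ is fixed, and $f_0\equiv1$ if $p=1$. Then $f_1\ge\eta$ and $\|u_{f_1}\|_p\le M-\eta(M-1)$. We can choose $f_0$ so that
$$\psi_n(f_1)\ge(1-\eta)\psi_n.\tag{9}$$

**Lemma 3.** *For any $f_1$ as in (8) and any $\delta>0$, $0<s<1$,*
$$\inf_{\tilde f}\sup_f\mathbf P_f\{\|\tilde f-f\|_p\ge(1-s)\psi_n(f_1)\}\to1,$$
*where the supremum is over $f\in\mathcal V_\delta(f_1)$ with $\|f-f_1\|_\infty\le n^{-1/4}$.*

**Lemma 4.** *If $p\ne2$, then $\mathcal R_n^{\rm lin}\ge(1-o(1))\psi_n\exp\{(\log A_p-o(1))d^2/\log n\}$.*

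**Proof of Theorems 1 and 2.** For a random variable $Z\ge0$ and $0<s<1$,
$$l(1-s)\mathbf P(Z\ge1-s)\le\mathbf El(Z)\le l(1+s)+\{\mathbf El^2(Z)\,\mathbf P(Z>1+s)\}^{1/2}.$$
The upper bounds therefore follow from Lemmas 1 and 2 and the continuity of $l$ at 1. For $p=1$ we also use the following consequence of Proposition 1(a):
$$1\le\bar\varepsilon_n/\varepsilon_n\le\exp(Cd\log\log n/\log n).\tag{10}$$
The lower bound of Theorem 1 follows from Lemma 3 and (9) on letting $s,\eta\to0$.

For Theorem 2, take $\eta$ so small that $\mathcal V_{\delta/2}(f_1)\subset\mathcal V_\delta(f_0)$. Apply Lemma 3 with radius $\delta/2$, and note that $\psi_n(f)\sim\psi_n(f_1)$ for the densities appearing there. ∎

**Proof of Theorem 3.** Use the preceding argument with $l(x)=x^p$. The exponent in (10) is $o(1+d^2/\log n)$. Hence, for all $p\ge1$,
$$\log(\mathcal R_n/\psi_n)=o(1+d^2/\log n),$$
and Lemma 4 gives the lower bound.

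By Proposition 3, the bias of $g_n*\mu_n$ has $L_p$-norm at most $M\|G-g_n*G\|_1=o(\varepsilon_n)$. Since $0\le\hat g_n\le1$, both $\|g_n\|_2^2$ and $\|g_n\|_\infty$ are at most $(1+o(1))m_ne^{Cd^2/N}=n^{o(1)}$. The function $g_n^2*f/\|g_n\|_2^2$ is an average of translates of $f$, so it belongs to $\mathbb F$. Inequality (12) below now bounds the stochastic error by $(1+o(1))\psi_ne^{Cd^2/N}$.

For $p=2$, use instead the kernel $D_{N+t_n}$. By Parseval's identity its bias is at most $Me^{-N-t_n}=o(\varepsilon_n)$, and (6) and (12) apply. ∎

**Proof of Corollary 1.** Part (a) is immediate. For (b), there is $\alpha_0>0$ such that
$$\log(\mathcal R_n^{\rm lin}/\mathcal R_n)\ge\tfrac12(\log A_p)\,d^2/\log n-1\qquad\text{whenever }d\le\alpha_0\log n .$$
Indeed, otherwise a sequence of pairs $(n,d)$ with $d/\log n\to0$ would contradict Theorem 3. ∎

## 6 Proofs of Lemmas

### 6.1 Auxiliary results

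Let $Y_1,\dots,Y_n$ be i.i.d. and $\bar Y=n^{-1}\sum_i(Y_i-\mathbf EY_i)$.

**Fact 1** (integrated forms of Bernstein's inequality). *Let $Y_1$ be real, $|Y_1|\le b$ and $\operatorname{Var}Y_1\le\sigma^2$. Then for $r\ge1$,*
$$(\mathbf E|\bar Y|^r)^{1/r}\le C_r(\sigma n^{-1/2}+b/n).$$
*The expected maximum of $R\ge2$ such variables $|\bar Y|$ is at most $C\{\sigma(n^{-1}\log R)^{1/2}+bn^{-1}\log R\}$.*

If $b\le n^{1/4}$, then, uniformly in the law of $Y_1$,
$$(\mathbf E|\bar Y|^p)^{1/p}\le\{(M_p+o(1))\sigma+C\}n^{-1/2}.\tag{11}$$
When $\operatorname{Var}Y_1\le1$, this is Fact 1. Otherwise Lindeberg's theorem applies, and Fact 1 with $r=2p$ gives uniform integrability. Consequently, for a kernel $g$ with $\|g\|_\infty\le n^{1/4}$,
$$(\mathbf E\|g*\nu\|_p^p)^{1/p}\le\{(M_p+o(1))\|g^2*f\|_{p/2}^{1/2}+C\}n^{-1/2}.\tag{12}$$

For a random variable $Z\ge0$ put
$$[Z]=\sup_{r\ge1}\frac{1+\log r}{r}(\mathbf EZ^r)^{1/r}.$$
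This functional is monotone and subadditive, and $[Z^a]\le[Z]^a$ for $0<a\le1$. Expanding the exponential shows that a bound on $[Z]$ gives a bound on $\mathbf Ee^{sZ}$ for each $s>0$. Our use of the next fact follows Mason (2009) and Stepanova (2011).

**Fact 2** (Talagrand (1989), Theorem 1). *If $Y_1$ takes values in a separable Banach space and $\|Y_1\|\le b$, then $[\|\bar Y\|]\le C(\mathbf E\|\bar Y\|+b/n)$.*

**Fact 3** (Bousquet (2002)). *Let $Z=\sup_\phi\nu(\phi)$, over a family that is separable in the uniform norm, with $|\phi|\le b$ and $\int\phi^2f\le\sigma^2$. Then for $s>0$,*
$$\mathbf P\big\{Z>\mathbf EZ+(2s(\sigma^2+4b\,\mathbf EZ)/n)^{1/2}+sb/n\big\}\le e^{-s}.$$

For linear statistics we need an $L_p$ form of the Cramér–Rao inequality that does not require a second moment.

**Proposition 4.** *Let $(Y_i,W_i)$ be i.i.d. real pairs with $\mathbf E|Y_1|<\infty$, $\mathbf EW_1=0$, $\mathbf EW_1^2\le1$ and $|W_1|\le n^{1/5}$. Uniformly in their law and in $a\in\mathbb R$,*
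$$\Big(\mathbf E\Big|\frac1n\sum_iY_i-a\Big|^p\Big)^{1/p}\ge(M_p-o(1))\frac{|\mathbf EY_1W_1|}{\sqrt n}.$$

### 6.2 Proof of Lemma 1

Let $m=m(\Lambda)\sim m_n$ and $G^{(j)}=D^{(j)}*G$. We have
$$f_n-f=D_\Lambda*\nu+\sum_{j\ge0}\Delta_j,\qquad\Delta_j=f_n^{(j)}-D^{(j)}*f=G^{(j)}*v_j,\qquad\|v_j\|_p\le2M .$$

*Low frequencies.* Put $Z=\|D_\Lambda*\nu\|_p$. By (12) and Proposition 2, $\mathbf EZ\le\psi_n(f)+o(\varepsilon_n)$. By Fact 2, $[Z]\le C\varepsilon_n$.

Further, $Z$ is the supremum of $\nu(h)$ over $h=D_\Lambda*\phi$ with $\|\phi\|_{p'}\le1$. Such an $h$ satisfies $|h|\le m$ and $\|h\|_2^2=\int\phi h\le\|h\|_p$. Using (4) twice,
$$\int h^2f\le M\|h\|_{2p'}^2\le Mm^{1/p}\|h\|_2^2\le Mm^{1/p+(1-2/p)_+}=o(m).$$
Hence Fact 3 gives $Z\le\psi_n(f)+o_P(\varepsilon_n)$.

*High frequencies.* Let $B_j=e^{t_n+j}$, and let $m^{(j)}$ be the number of frequencies of $D^{(j)}$. At these frequencies $\hat G\le\varepsilon_n/B_j$. With Proposition 1(a), this gives
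$$\frac{m^{(j)}}n\le C\varepsilon_n^2e^{Cqj},\qquad\|G^{(j)}\|_2\le\frac{\varepsilon_n\sqrt{m^{(j)}}}{B_j},\qquad\|G^{(j)}\|_\infty\le\frac{\varepsilon_nm^{(j)}}{B_j}.$$
We claim that for some $a=a(p)>0$,
$$[\|\Delta_j\|_p]\le C\varepsilon_ne^{Cqj}B_j^{-a}.\tag{13}$$
Since $q\to0$ and $t_n\to\infty$, the right-hand sides sum to $o(\varepsilon_n)$. Thus (13) implies the lemma.

*Case 1: $1<p\le2$.* Let $\nu'$ and $\nu''$ be the restrictions of $\nu$ to $\{f\le B_j\}$ and $\{f>B_j\}$. The usual inequality for least squares over a convex set gives
$$\|\Delta_j\|_2^2\le\nu(\Delta_j)\le2M\|G^{(j)}*\nu'\|_{p'}+\|D^{(j)}*\nu''\|_2\|\Delta_j\|_2 .$$
Therefore
$$\|\Delta_j\|_p\le\|\Delta_j\|_2\le(2M\|G^{(j)}*\nu'\|_{p'})^{1/2}+\|D^{(j)}*\nu''\|_2 .$$
The summands of $G^{(j)}*\nu'(x)$ have variance at most $B_j\|G^{(j)}\|_2^2$. Facts 1 and 2 yield
$$[\|G^{(j)}*\nu'\|_{p'}]\le C\varepsilon_n^2e^{Cqj}B_j^{-1/2}.$$
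Next, $\int_{f>B_j}f\le M^pB_j^{1-p}$, so
$$[\|D^{(j)}*\nu''\|_2]\le C(m^{(j)}/n)^{1/2}\big(B_j^{(1-p)/2}+n^{-1/2}\big).$$
By (2), $\nu''=0$ unless $B_j\le n$, and in that case $n^{-1/2}\le B_j^{(1-p)/2}$. This proves (13).

*Case 2: $p>2$.* Parseval's identity gives $\|\Delta_j\|_2\le2M\varepsilon_n/B_j$. The definition of $f_n^{(j)}$ gives $\|\Delta_j\|_{2p}\le2\|D^{(j)}*\nu\|_{2p}$. Since $\|(D^{(j)})^2*f\|_p\le Mm^{(j)}$, Facts 1 and 2 yield
$$[\|\Delta_j\|_{2p}]\le C\varepsilon_ne^{Cqj}.$$
Now (13) follows from $\|\Delta_j\|_p\le\|\Delta_j\|_2^a\|\Delta_j\|_{2p}^{1-a}$, where $a=1/(p-1)$. ∎

### 6.3 Proof of Lemma 2

Let $m=m(\Lambda)=n^{o(1)}$, $H=G-D_\Lambda*G$ and $H_z=H(\cdot-z)$. Summing over the shells $\Lambda+j<\lambda\le\Lambda+j+1$, and using (3) and Proposition 1(a), we get
$$\|H\|_2\le Ce^{-\Lambda}\sqrt m,\qquad\sum_k(1+|k|)|\hat H(k)|\le e^{-\Lambda}n^{o(1)}.\tag{14}$$
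Also $e^{-\Lambda}\le\bar\varepsilon_n/\log^2n$.

Apply Hoeffding's inequality to the $m$ Fourier coefficients of $D_\Lambda*\mu'$. Together with (14), it shows that $\|D_\Lambda*\mu'-f\|_\infty\le1/\log n$ outside an event of probability at most $\exp(-n^{1-o(1)})$. Since $\|f_n-f\|_1/\bar\varepsilon_n\le3\sqrt n$, this event affects neither assertion. From now on we condition on $\mu'$ outside it. Then
$$\max(f,1/\log n)\le w\le f+2/\log n,\qquad\int w=1+o(1),\qquad\|w\|_\infty=n^{o(1)}.$$
In this proof $\nu=\mu''-f\,dx$, which is based on $(1-o(1))n$ observations.

Let $\|h\|_w^2=\int h^2/w$. Let $\Pi$ be the orthogonal projection onto $V$ in this norm, and let $K_w$ be the reproducing kernel of $V$. By (4),
$$|K_w|\le m\|w\|_\infty,\qquad \|\Pi h\|_\infty\le n^{o(1)}\|h\|_\infty .$$
We have $Q(h)=Q(\Pi h)+Q(h-\Pi h)$, where $\Pi h$ ranges freely over $V$ and $h-\Pi h$ ranges over $(I-\Pi)\overline{\mathcal F}$. So the error of the minimizer is $\Delta+\Delta^\perp$, where
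$$\Delta(x)=\nu\big(K_w(x,\cdot)/w\big),\qquad\|\Delta^\perp\|_w^2\le2\nu(\Delta^\perp/w).$$

The summands of $\Delta(x)$ are bounded by $n^{o(1)}$. Since $f\le w$, their variance is at most $K_w(x,x)$. As $\int K_w(x,x)/w(x)\,dx=m$, inequality (11) and the Cauchy–Schwarz inequality give
$$\mathbf E\|\Delta\|_1\le(M_1+o(1))\bar\varepsilon_n .$$
Moreover, $\|\Delta\|_1=\sup_{|\phi|\le1}\nu(\Pi(w\phi)/w)$. For this family, Fact 3 applies with $\sigma^2=\int w$ and $b=n^{o(1)}$. With Fact 2 we obtain
$$\|\Delta\|_1\le(M_1+o_P(1))\bar\varepsilon_n,\qquad[\|\Delta\|_1]\le C\bar\varepsilon_n .$$

Next, $\Delta^\perp=\int(I-\Pi)H_z\,v(dz)$ for a signed measure $v$ of total variation at most $2M$. Hence
$$\|\Delta^\perp\|_w^2\le4MZ,\qquad Z=\sup_z\big|\nu\big(w^{-1}(I-\Pi)H_z\big)\big|.$$
The functions $w^{-1}(I-\Pi)H_z$ have variance at most $\|H\|_2^2\log n$ under $f$. By (14), their uniform norms and their Lipschitz constants in $z$ are at most $e^{-\Lambda}n^{o(1)}$. Restrict $z$ to a regular grid of $n^d$ points, and note that $d\log n\le\log^2n$. Facts 1 and 2 give
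$$[Z]\le Ce^{-\Lambda}\bar\varepsilon_n(\log n)^{3/2}+e^{-\Lambda}n^{-1+o(1)}=o(\bar\varepsilon_n^2).$$
Since $\|\Delta^\perp\|_1^2\le\|\Delta^\perp\|_w^2\int w$, we conclude that $[\|\Delta^\perp\|_1]=o(\bar\varepsilon_n)$. ∎

### 6.4 Proof of Lemma 3

We use the classical combination of a Gaussian prior and Anderson's (1955) inequality. Let $\Lambda=N-t_n$ and $m=m(\Lambda)\sim m_n$. Let $V_0\subset L_2$ be the space of real polynomials of mean zero with spectrum in $E_\Lambda$, and let $\xi$ be a standard Gaussian vector in $V_0$. For a fixed large $T$ put
$$f_\xi=f_1+Tn^{-1/2}\xi,\qquad\Omega=\{\|\xi\|_2\le t_n\sqrt m\}.$$
Then $\mathbf P(\Omega)\to1$. On $\Omega$, (4) gives $\|f_\xi-f_1\|_\infty\le n^{-1/2+o(1)}$, so $f_\xi$ is a density.

The centered Gaussian field $u_{f_\xi}-u_{f_1}$ has pointwise variance at most $T^2me^{2\Lambda}/n$, which tends to zero by (6). Hence $f_\xi\in\mathcal V_\delta(f_1)$ with probability tending to one. It therefore suffices to prove the assertion for the Bayes model in which $\xi$ is conditioned on $\Omega$.

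Define operators $\mathcal I,\hat{\mathcal I}$ on $V_0$ and a vector $S\in V_0$ by
$$\langle\mathcal Ih,h\rangle=\int\frac{h^2}{f_1},\qquad\langle\hat{\mathcal I}h,h\rangle=\frac1n\sum_i\frac{h^2}{f_1^2}(X_i),\qquad\langle S,h\rangle=\frac1{\sqrt n}\sum_i\frac h{f_1}(X_i).$$
Given $\xi\in\Omega$, the entries of $\hat{\mathcal I}-\mathcal I$ in the trigonometric basis have means of modulus at most $n^{-1/2+o(1)}$ and variances $O(1/n)$. Thus $\|\hat{\mathcal I}-\mathcal I\|\le n^{-1/3}$ with probability tending to one. On this event, Taylor's formula gives, uniformly over $\Omega$,
$$\sum_i\log\frac{f_\xi}{f_1}(X_i)=T\langle S,\xi\rangle-\tfrac12T^2\langle\mathcal I\xi,\xi\rangle+o(1).$$
So the posterior is within $o(1)$ in total variation of the law $\mathcal N(T\Sigma S,\Sigma)$ conditioned on $\Omega$, where $\Sigma=(I+T^2\mathcal I)^{-1}$.

We have $\mathbf E(S\mid\xi)=T\mathcal I\xi$, and each coordinate of $S$ has conditional variance $O(1)$. Hence $\mathbf E\|S\|_2^2=O(m)$. Since $\Sigma\le I$, removing the conditioning on $\Omega$ costs $o_P(1)$ in total variation. By Anderson's inequality, for every estimator and every $R>0$,
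$$\mathbf P\{\|\tilde f-f_\xi\|_p\le R\}\le\mathbf P\{\|\zeta\|_p\le R\}+o(1),\qquad\zeta\sim\mathcal N(0,T^2\Sigma/n).$$

Evaluation at $x$ on $V_0$ is $\sqrt{m-1}\,\langle\cdot,e_x\rangle$, where $e_x=(D_\Lambda(\cdot-x)-1)/\sqrt{m-1}$ is a unit vector. Since $\langle\Sigma e_x,e_x\rangle\langle\Sigma^{-1}e_x,e_x\rangle\ge1$,
$$\operatorname{Var}\zeta(x)\ge\frac{m-1}{n}\big(T^{-2}+\langle\mathcal Ie_x,e_x\rangle\big)^{-1}.$$
Here $\langle\mathcal Ie_x,e_x\rangle=\kappa_\Lambda*(1/f_1)(x)+o(1)$ uniformly in $x$. By (7), if $T$ and then $n$ are large,
$$(\mathbf E\|\zeta\|_p^p)^{1/p}\ge(1-s/2)\psi_n(f_1).$$
By (4), $\|\zeta\|_p$ is a function of a standard Gaussian vector with Lipschitz constant at most $Tn^{-1/2}m^{(1/2-1/p)_+}=o(\varepsilon_n)$. Gaussian concentration now gives $\mathbf P\{\|\zeta\|_p\le(1-s)\psi_n(f_1)\}\to0$. ∎

### 6.5 Proof of Lemma 4

Passing to subsequences, assume that $d^2/N$ has a limit in $[0,\infty]$. If the limit is zero, the assertion follows from Lemma 3 and (9). Otherwise $d\to\infty$.

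Consider a linear estimator with kernel $K$ and maximal risk $\rho$. We may suppose that $\rho\le\psi_nA_p^{d^2/\log n}$, so that $\rho\le\varepsilon_ne^{o(d)}$. Fix $\eta\in(0,1/2)$ and put
$$A=A_p^{1-\eta},\qquad\Lambda=N+(1-2\eta)d\log A,\qquad m=m(\Lambda),\qquad J=q^{-1/2}.$$
Iterating Proposition 1(b),
$$(m/m_n)^{1/2}\ge\exp\{(1-2\eta-o(1))(\log A)\,d^2/\log n\}.\tag{15}$$
We show that a small bias forces $K$ to reproduce a function close to $D_\Lambda/m$.

*Step 1: a test function.* By duality there are real functions $v,h$ on $\mathbb T$ with
$$\|v\|_p\le1,\qquad\|h\|_{p'}\le1,\qquad2\Big(\int v\cos\Big)\Big(\int h\cos\Big)=A .$$
After symmetrization, both are even and contain only odd harmonics. Let $I(k)=\{j:|k_j|>J\}$ and
$$v_k(x)=\prod_{j\in I(k)}v(k_jx_j)\prod_{j\notin I(k)}e^{ik_jx_j}.$$
Define $h_k$ from $h$ in the same way. Then $\|v_k\|_p\le1$ and $\|h_k\|_{p'}\le1$.

Let $E^*=\{k\in E_\Lambda:|I(k)|\ge(1-\eta)d\}$. By Proposition 1(d) and Markov's inequality, $|E^*|\sim m$. Set
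$$\Psi=\frac1m\sum_{k\in E^*}A^{-|I(k)|}e^{\lambda(k)}\,G*v_k*h_k .$$
Since $E^*$ is invariant under sign changes of the coordinates, $\Psi$ is real and
$$\Psi(x)=\frac1m\sum_{r\in\{1,3,5,\dots\}^d}\ \sum_{k\in E^*}\ \prod_{j=1}^db_{r_j}(k_j)\,e^{ir_jk_jx_j}.$$
Here $b_1\equiv1$, and for odd $r\ge3$,
$$b_r(k)=\frac{2\hat v(r)\hat h(r)}{A}\,\frac{\cosh\gamma k}{\cosh\gamma rk}\,\mathbb I(|k|>J),\qquad|b_r(k)|\le4e^{-\gamma(r-1)J}.$$
Let $\beta$ be the sum of these bounds over odd $r\ge3$, and let $\omega=(1+\beta)^d$. Then $\beta=o(q)$, so $d\beta=o(d^2/N)$. For each $r$ the map $k\mapsto(r_jk_j)_j$ is injective. Therefore $\int\Psi=0$ and
$$\begin{gathered}(1-o(1))(1-\beta)^d\le\Psi(0)\le\|\Psi\|_\infty\le\omega,\qquad\sqrt m\,\|\Psi\|_2\le\omega,\\ \sqrt m\,\|\Psi-D_\Lambda/m\|_2\le\omega-1+o(1).\end{gathered}\tag{16}$$

*Step 2: the bias.* Put $\mathcal B\phi(x)=\int K(x,y)\phi(y)\,dy-\phi(x)$. By Jensen's inequality, $\|\mathcal Bf\|_p\le\rho$ for all $f\in\mathbb F$.

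For $k\in E^*$ let $\phi_k=G*v_k$. It has mean zero, and its Fourier series gives $\|\phi_k\|_\infty\le C^de^{-\lambda(k)}$. If $t=\min(M-1,1/\|\phi_k\|_\infty)$, all translates of $1\pm t\,{\rm Re}\,\phi_k$ and $1\pm t\,{\rm Im}\,\phi_k$ lie in $\mathbb F$. Hence for every $z\in\mathbb T^d$,
$$\|\mathcal B\{\phi_k(\cdot-z)\}\|_p\le C\rho\,(1+C^de^{-\lambda(k)}).$$
By Fubini's theorem,
$$\int K(x,y)(\phi_k*h_k)(y-x)\,dy-(\phi_k*h_k)(0)=\int\mathcal B\{\phi_k(\cdot-z)\}(x)\,h_k(z-x)\,dz .$$
Integrate the modulus in $x$, apply Hölder's inequality, and sum over $k$. For $a(x)=\int K(x,y)\Psi(y-x)\,dy$ this gives
$$\|a-\Psi(0)\|_1\le C\rho\,\big(A^{-(1-\eta)d}e^\Lambda+C^d\big)\le A^{-\eta d}e^{o(d)}.$$
In the last step we used (6) and $d=o(N)$. Since $\Psi(0)\ge e^{-o(d)}$,
$$\|a/\Psi(0)-1\|_1\to0.\tag{17}$$

*Step 3: the stochastic error.* Let the observations have density $f_1$ as in (8) and (9), and fix $T\ge1$. Put
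$$\iota(x)=m\int\frac{\Psi^2(y-x)}{f_1(y)}\,dy,\qquad W_i=\frac{\sqrt m\,\Psi(X_i-x)}{f_1(X_i)\,(T^{-2}+\iota(x))^{1/2}} .$$
Then $\mathbf EW_i=0$, $\mathbf EW_i^2\le1$ and $|W_i|\le T\omega\sqrt m/\eta=n^{o(1)}$. Apply Proposition 4 with $Y_i=K(x,X_i)$ and integrate in $x$:
$$\rho^p\ge(M_p-o(1))^p\Big(\frac mn\Big)^{p/2}\int|a|^p\,(T^{-2}+\iota)^{-p/2}.\tag{18}$$

Suppose that $d^2/N$ is bounded. By (16) and (17), $\omega\to1$, $\|a-1\|_1\to0$, and $\iota=\kappa_\Lambda*(1/f_1)+o(1)$ uniformly. Since $|a|^p\ge1+p(a-1)$, inequality (7) bounds the integral in (18) below by $(1-s_T-o(1))\int f_1^{p/2}$.

Suppose instead that $d^2/N\to\infty$. We have $\iota\le\omega^2/\eta$ and, for large $n$, $\|a\|_p\ge\Psi(0)/2$. So the integral is at least $\exp\{-o(d^2/N)\}$.

In both cases the lemma follows from (15) and (18), on letting $T\to\infty$ and $\eta\to0$ after $n\to\infty$. ∎

## 7 Proofs of Propositions

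**Proof of Proposition 1.** Let $W(\Lambda)=\sum_{k\in E_\Lambda}|k|$, viewed as the sum of $|k_j|$ over pairs $(k,j)$. Moving a nonzero $k_j$ one step towards zero sends $E_{\Lambda+\gamma'}$ into $E_\Lambda$. This map of pairs is injective, except that the value $0$ has two preimages. Moving $k_j$ one step away from zero sends $E_\Lambda$ injectively into $E_{\Lambda+\gamma}$. Hence
$$W(\Lambda+\gamma')-W(\Lambda)\le2d\,m(\Lambda),\qquad W(\Lambda+\gamma)-W(\Lambda)\ge d\,m(\Lambda).$$
By (3), points outside $E_\Lambda$ have $|k|>\Lambda/\gamma$. So $m(\Lambda+\gamma')\le m(\Lambda)(1+2\gamma d/\Lambda)$, and iteration gives (a). Points of $E_{\Lambda+\gamma}$ have $|k|\le(\Lambda+\gamma+d)/\gamma$, which gives (b).

For (c), note that $E_\Lambda$ contains the cube $\max_j|k_j|\le\Lambda/(\gamma d)$. Also, with $s=d/\Lambda\le1$,
$$m(\Lambda)\le e^{s\Lambda}\Big(\sum_{k\in\mathbb Z}(\cosh\gamma k)^{-s}\Big)^d\le(C/s)^d .$$

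For (d), let $m'$ be the counting function in dimension $d-1$, with $m'\equiv1$ if $d=1$. Each slice $\{k_1=i\}$ of $E_\Lambda$ has at most $m'(\Lambda)$ points. By (a), each slice with $|i|\le\Lambda/(2\gamma d)$ has at least $m'(\Lambda-\Lambda/(2d))\ge c\,m'(\Lambda)$ points. Thus $m(\Lambda)\ge c(\Lambda/d)m'(\Lambda)$, and (d) follows. ∎

**Proof of Proposition 2.** We have
$$\hat\kappa_\Lambda(k)=\frac{|E_\Lambda\cap(E_\Lambda+k)|}{m(\Lambda)}\ge\frac{m(\Lambda-\gamma|k|)}{m(\Lambda)} .$$
This tends to one uniformly in $|k|\le t_n$. For $|k|>t_n$ we have $\hat G(k)\le e^{-\gamma't_n}$. Hence
$$\delta_n=\sup_k\hat G^2(k)(1-\hat\kappa_\Lambda(k))\to0 .$$
Split $u_f$ into the parts where $|u_f|\le B$ and $|u_f|>B$. Use Parseval's identity for the first part and the $L_1$-norm for the second. This gives
$$\iint|f(x-y)-f(x)|\,\kappa_\Lambda(y)\,dx\,dy\le B\sqrt{2\delta_n}+2M^pB^{1-p}.$$
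As $B$ is arbitrary, the left side tends to zero uniformly in $f$. So $\kappa_\Lambda*f-f$ tends to zero in $L_1$. It is also bounded in $L_p$, and the first assertion follows.

If $f\ge\eta$, the same estimate gives $\|\kappa_\Lambda*(1/f)-1/f\|_1\to0$. The function $z\mapsto(T^{-2}+z)^{-p/2}$ is Lipschitz on $[0,\infty)$. Hence the left side of (7) differs by $o(1)$ from
$$\int f^{p/2}(1+f/T^2)^{-p/2}\ge(1+1/T)^{-p/2}\Big(\int f^{p/2}-M^pT^{-p/2}\Big).$$
This proves (7). The case $f\equiv1$ is immediate. ∎

**Proof of Proposition 3.** Let $\Lambda=N+C_0d+t_n$, and take $n$ so large that $\Lambda\le2N$ and $q\le1/8$. With $z=1-q+i\tau$, Laplace inversion gives
$$(1-\hat g_n(k))\hat G(k)=\frac1{2\pi}\int_{\mathbb R}e^{-z\Lambda}\Big(\frac{e^z-1}z\Big)^{2d+2}\prod_{j=1}^d\chi_z(k_j)\,\frac{d\tau}z,\tag{19}$$
where, for $k\in\mathbb Z$ and $y=y(k)$,
$$\chi_z(k)=\frac{e^{q\gamma+\gamma|k|}}{\cosh\gamma k}\ \cdot\ e^{i\tau\gamma|k|}y(1-y)\ \cdot\ (1-y)^{2z-1}.$$
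Define the norm of a sequence as the total variation of the measure on $\mathbb T$ that has it as Fourier coefficients. This norm is submultiplicative, so we may bound the three factors separately.

The first factor is a constant plus a summable sequence, and its norm is at most $C$.

For the second factor put $\varrho=e^{-q\gamma}$. Then
$$\sum_{k\ge0}y(1-y)e^{ikx}=\frac{\varrho(1-\varrho)}{(1-\varrho e^{ix})(1-\varrho^2e^{ix})},$$
and this has $L_1$-norm at most 1 by the Cauchy–Schwarz inequality. On each of the half-lines $k\ge0$ and $k\le0$, the factor $e^{i\tau\gamma|k|}$ acts as a translation. Allowing for the term $k=0$, the norm of the second factor is at most 3.

Write the third factor as $1+\varphi(|k|)$, where $\varphi(t)=(1-e^{-q\gamma(t+1)})^{2z-1}-1$. As in Pólya's criterion,
$$\varphi(|k|)=\int_0^\infty(1-|k|/t)_+\,t\varphi''(t)\,dt,$$
and each sequence $(1-|k|/t)_+$ has norm one. Since ${\rm Re}(2z-1)\ge1/2$, the substitution $s=q\gamma(t+1)$ gives
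$$\int_0^\infty t|\varphi''(t)|\,dt\le C(1+|\tau|)^2\int_0^\infty\frac{se^{-s}\,ds}{(1-e^{-s})^{3/2}}\le C(1+|\tau|)^2 .$$

Thus $\chi_z$ has norm at most $C(1+|\tau|)^2$. Also $|(e^z-1)/z|\le C/(1+|\tau|)$ and $e^{q\Lambda}\le e^{2d}$. So (19) yields
$$\|G-g_n*G\|_1\le C_1^de^{-\Lambda},$$
where $C_1$ does not depend on $C_0$. For $C_0\ge\log C_1$, this is $o(\varepsilon_n)$.

It remains to count the $k$ with $\tilde\lambda(k)\le\Lambda$. Put $Y(k)=\prod_j(1-y(k_j))^{-1}$, so that $\lambda\le\tilde\lambda+2\log Y$ by (3). If $\tilde\lambda(k)\le\Lambda$ and $\lambda(k)>\Lambda+t$, then $Y(k)>e^{t/2}$. The number of such $k$ is at most
$$e^{q\Lambda-t/8}\sum_ke^{-q\tilde\lambda(k)}Y(k)^{1/4}\le e^{2d-t/8}\Big(\sum_{k\in\mathbb Z}\frac{e^{-q\gamma|k|}}{(1-y(k))^{1/2}}\Big)^d\le e^{-t/8}(C/q)^d .$$
By Proposition 1(c), this is $o(m_n)$ when $t=C_2d+t_n$ with $C_2$ large. The remaining $k$ lie in $E_{\Lambda+t}$. By Proposition 1(a), that set has at most $(1+o(1))m_n\exp(Cd^2/N)$ points. ∎

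**Proof of Proposition 4.** Adding to $W_i$ an independent symmetric two-point variable, we may assume that $\mathbf EW_1^2=1$ and $|W_1|\le2n^{1/5}$. Denote the left side of the asserted inequality by $\rho$, and assume that it is finite.

Let $Y_i'$ be independent copies of the $Y_i$. By Khinchin's inequality and the Cauchy–Schwarz inequality,
$$2n\rho\ge\mathbf E\Big|\sum_i(Y_i-Y_i')\Big|\ge c\sqrt n\,\mathbf E|Y_1-Y_1'| .$$
Hence $\mathbf E|Y_1-\mathbf EY_1|\le C\sqrt n\,\rho$.

Let $\varphi$ be a smooth odd function with compact support. Put $Z=n^{-1/2}\sum_iW_i$ and $Z'=Z-n^{-1/2}W_1$. By exchangeability and Taylor's formula,
$$\operatorname{Cov}\Big(\frac1n\sum_iY_i,\ \varphi(Z)\Big)=\mathbf E(Y_1-\mathbf EY_1)\varphi(Z)=\frac{\mathbf EY_1W_1}{\sqrt n}\,\mathbf E\varphi'(Z')+O(\rho n^{-1/10}).$$
Both $Z$ and $Z'$ converge in law to a standard normal variable $\xi$, uniformly in the law of $W_1$. So $\mathbf E\varphi'(Z')\to\mathbf E\varphi'(\xi)=\mathbf E\xi\varphi(\xi)$.

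By Hölder's inequality, the modulus of the covariance is at most $\rho(\|\varphi(\xi)\|_{L_{p'}}+o(1))$. The supremum of $\mathbf E\xi\varphi(\xi)/\|\varphi(\xi)\|_{L_{p'}}$ over the admissible nonzero $\varphi$ equals $M_p$, and the proposition follows. ∎
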